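\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\Aut}{Aut}

\begin{document}
\title{The percolation threshold of the hypergraph expansion of the SYK model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
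The annealed partition function of the Sachdev-Ye-Kitaev (SYK) model is a sum over hypergraphs, each weighted by an expected chord crossing sign. Gamarnik, Pernice, Schmidhuber and Zlokapa found its high temperature free energy by summing over tree components, and conjectured that their formula holds at all temperatures. We ask whether this weighted hypergraph percolates as the temperature is lowered.

We answer the question for Rademacher couplings and every fixed even interaction order. The weights can be negative. Nevertheless, at every fixed temperature the degree of a node and the radius of its component have limit laws which are true probability distributions. The degree is a sum of independent Bernoulli variables, one for each Matsubara frequency. The radius is infinite with positive probability exactly when $\beta>\beta_c$, where $\beta_c$ is the unique root of an equation involving only the energy and the specific heat. The tree formula, summed in order of height, is valid exactly for $\beta\le\beta_c$. Beyond $\beta_c$ the free energy is given by a second solution of the same cavity equation.
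\end{abstract}

\tableofcontents

\section{Introduction}
The SYK model~\cite{SY,Kitaev} describes $n$ Majorana fermions with random all-to-all interactions of even order $q$. In physics it is solved through the Schwinger-Dyson equation for its two-point function~\cite{MS}. Rigorous work on the model includes the limiting spectral distribution~\cite{FTW}, bounds on the ground state energy~\cite{HO,BKM}, and the agreement of the annealed and quenched free energies~\cite{ACKK}.

For $q\ge4$ the free energy limit was first obtained by Gamarnik, Pernice, Schmidhuber and Zlokapa~\cite{GPSZ}, at small inverse temperature $\beta$. They write the annealed partition function as a sum over multi hypergraphs on $n$ nodes and show that only tree components matter. The trees are summed by a function called the Chord-Cavity-Generator (CCG), which solves a fixed point equation. They conjecture that the resulting formula is valid for every $\beta$, and they ask how it is related to the Schwinger-Dyson equation.

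The free energy has since been computed at all temperatures by other methods. He~\cite{He} proved the Schwinger-Dyson prediction for Gaussian couplings and every even $q\ge4$. Schmidhuber and Zlokapa~\cite{SZ} developed a quantitative cavity method for $q=4$. Neither argument goes through the components of the hypergraph. Cluster expansions of this kind have been controlled only at high temperature, by bounding the weights in absolute value~\cite{GPSZ,Zlokapa,HS}.

In this paper we study the hypergraph itself. It is observed in~\cite{GPSZ} that the signs make it different from the Erd\H{o}s-R\'enyi hypergraph. \emph{What does it look like, and does it percolate?} As far as we know this question has not been raised before.

For the Erd\H{o}s-R\'enyi hypergraph the answer is classical. The degrees are Poisson and the threshold is at mean degree $1/(q-1)$~\cite{ER,SS}. Reweightings by positive factors attached to the components have also been studied, for instance the mean-field random-cluster model~\cite{BGJ}. The closest classical precedent for our criterion is the one derived by Coulomb and Bauer~\cite{CB} for such reweightings. The difficulty in the SYK case is that the weights are averages of signs, and we show that some are negative. Thus one cannot simply couple the hypergraph to a branching process. A priori it is not even clear that the weight of reaching distance $r$ from a node decreases with $r$.

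\subsubsection*{The main results and the proof technique}
We first find the local limit of the hypergraph at every fixed $\beta$. Its degree distribution obeys an exclusion principle: each Matsubara frequency is used by at most one hyperedge at a node.

Our main result locates the percolation threshold. Let $\phi(\beta)=\lim n^{-1}\log\E\tr e^{\beta H_{\rm SYK}}$ and
\begin{align}\label{eq:kappa}
\kappa(\beta)=\frac{q-1}{4}\Big((q+1)\beta\phi'(\beta)+(q-1)\beta^2\phi''(\beta)\Big).
\end{align}
We prove that the equation $\kappa=1$ has exactly one root $\beta_c$, and that the hypergraph percolates if and only if $\beta>\beta_c$. Percolation is meant in the local sense. We take the normalized weight of the event that the component of a given node reaches beyond distance $r$, and let $n\to\infty$ and then $r\to\infty$. We compute this limit exactly.

The free energy is analytic at $\beta_c$, but the tree sum becomes singular there. This settles the conjecture of~\cite{GPSZ} in both of its natural readings. If the CCG means the sum over finite trees, continued along the positive axis, the formula holds up to $\beta_c$ and has no saddle point beyond it. If one may pass to a second solution of the fixed point equation, the formula holds for every $\beta$.

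The proof has three ingredients.
\begin{enumerate}
\item[(a)] A product formula diagonalizes the cavity map and turns the CCG equation into the Schwinger-Dyson equation. It is the chord form of the familiar free fermion Pfaffian~\cite{MS}, and we derive it from an identity of de Bruijn~\cite{dB}.
\item[(b)] Although the crossing kernel takes both signs, the cavity map is monotone with respect to a certain cone of Fourier coefficients, on a class of functions containing all its iterates. This is the main new step. It replaces the coupling arguments of classical percolation and forces the threshold to be unique.
\item[(c)] Correlation functions of distinct nodes factorize. Statements of this type are proved in~\cite{He} after averaging over auxiliary sources, and in~\cite{SZ} for $q=4$. We need one without sources and for all $q$, so we include a short proof. It combines commutator counting, as in~\cite{Lucas}, with the de Finetti approach to mean-field equilibrium states~\cite{FSV}. The value of $\phi$, which follows as a byproduct, is due to~\cite{He}.
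\end{enumerate}
We do not prove that each individual hypertree has positive weight when $q\ge4$, and we make no claim about the largest component at finite $n$.

\subsubsection*{The use of large language models}
This paper was written by a language model. No numerical computation enters any proof.

\medskip
The results are stated in Section~\ref{sec:main} and proved in Sections~\ref{sec:proof} and~\ref{sec:loose}. Section~\ref{sec:compare} compares the threshold with the classical one, and Section~\ref{sec:open} lists open problems.

\subsubsection*{Notations and conventions}
Throughout, $q\ge2$ is a fixed even integer and $\beta>0$ is fixed. Hypergraphs are $q$-uniform. A hypertree is a connected simple hypergraph with $v$ nodes and $(v-1)/(q-1)$ hyperedges. A multi hypergraph is \emph{even} if all its multiplicities $m_I$ are even. To \emph{double} a simple hypergraph is to give each hyperedge multiplicity two.

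A chord is a pair $x=(u,u')$ with $0\le u\le u'\le1$, and its length is $|x|=u'-u$. The law of a chord with independent uniform endpoints is $\nu$. We set $K(x,y)=-1$ if the chords $x,y$ cross and $K(x,y)=1$ otherwise.

A real function on $[0,1]$ is \emph{symmetric} if $f(1-\ell)=f(\ell)$. The continuous symmetric functions form the Banach space $\cX$ with the supremum norm. We write $\la f,g\ra=\int_0^1fg$ and
\begin{align*}
h_k(f)=\frac{\pi k}{2}\int_0^1f(\ell)\sin(\pi k\ell)\,d\ell,\qquad \lambda_k=\frac{8}{\pi^2k^2},\qquad p_k(f)=\lambda_kh_k(f).
\end{align*}
Unless stated otherwise, frequency indices run over the positive odd integers. The numbers $\pi k$ are the Matsubara frequencies. We have $h_k(1)=1$ and $\sum_k\lambda_k=1$. For symmetric $f,g$, Parseval's identity reads $\la f,g\ra=\sum_kp_k(f)h_k(g)$.

\section{Main results. The percolation threshold}\label{sec:main}
Let $\gamma_1,\ldots,\gamma_n$ be anticommuting Hermitian matrices with $\gamma_i^2=1$, chosen so that the normalized trace $\tr$ vanishes on every nonempty product of distinct $\gamma_i$. For $I=\{i_1<\cdots<i_q\}$ put $\gamma_I=\mathrm{i}^{q/2}\gamma_{i_1}\cdots\gamma_{i_q}$. With independent uniform signs $\varepsilon_I$ and a parameter $a>0$, let
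\begin{align*}
\cH=a\sum_I\varepsilon_I\gamma_I,\qquad Z_n=Z_n(a)=\E\tr e^{\cH}.
\end{align*}
In the normalization of~\cite{GPSZ}, $\cH=\beta H_{\rm SYK}$ when
\begin{align}\label{eq:scaling}
\frac{a^2}{2}=\frac{(q-1)!\,c}{n^{q-1}},\qquad\text{where } c=\frac{\beta^2}{2^{q+1}}.
\end{align}
We use $c$ and $\beta$ interchangeably, and a dot denotes $d/dc$. We also set $\rho=((q-1)!\,c)^{1/(q-1)}$.

For an even multi hypergraph $\Gamma$ on $[n]$ with total multiplicity $m$, define
\begin{align*}
W(\Gamma)=\frac{a^m}{m!}\sum\tr(\gamma_{I_1}\cdots\gamma_{I_m}),\qquad P_n(\Gamma)=\frac{W(\Gamma)}{Z_n},
\end{align*}
where the sum is over the sequences containing each $I$ exactly $m_I$ times. Then $|W(\Gamma)|\le\prod_Ia^{m_I}/m_I!$ and $\sum_\Gamma W(\Gamma)=Z_n$. So $P_n$ is a signed measure of total mass one. Under~\eqref{eq:scaling} we call it the \emph{SYK hypergraph}. Its generating function $\sum_\Gamma P_n(\Gamma)\prod_I y_I^{m_I}$ is the factor by which $Z_n$ changes when each coupling is multiplied by $y_I$.

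We recall two facts from~\cite[Section~3]{GPSZ}. First, $W$ is multiplicative over components. Second, the double of a simple hypergraph $F$ has weight $(a^2/2)^{|E(F)|}b_F$, where
\begin{align*}
b_F=\E B_F(X),\qquad B_F(X)=\prod_{\{e,e'\}:\,|e\cap e'|\text{ odd}}K(X(e),X(e')),
\end{align*}
and the chords $X(e)$ are independent with law $\nu$.

We need three preliminary results, which are proved in Section~\ref{sec:loose}. For $\Sigma\in\cX$ and a chord $x$ define
\begin{align}\label{eq:V}
V[\Sigma](x)=\sum_{d\ge0}\frac1{d!}\int\prod_{i=1}^dK(x,y_i)\Sigma(|y_i|)\prod_{i<j}K(y_i,y_j)\,\nu^{\otimes d}(dy).
\end{align}
By rotation invariance of the circle $\mathbb{R}/\Z$, this is a symmetric function of $|x|$, and we regard it as such. Moving an endpoint of $x$ by $\delta$ changes each $K(x,y_i)$ with probability at most $2\delta$. Hence $V:\cX\to\cX$ is analytic and sends bounded sets to uniformly Lipschitz sets. Put $D[\Sigma]=V[\Sigma](0)$. The CCG equation of~\cite{GPSZ} is
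\begin{align}\label{eq:CCG}
H=z\,V\big[H^{q-1}/(q-1)!\big].
\end{align}

Let $\cL\subset\cX$ be the set of \emph{Lehmann functions}
\begin{align}\label{eq:Lehmann}
f(\ell)=\int_{[0,\infty)}\frac{\cosh(E(\ell-1/2))}{\cosh(E/2)}\,\alpha(dE),
\end{align}
where $\alpha$ is a finite positive measure. For these,
\begin{align}\label{eq:Lehmann2}
h_k(f)=\int\frac{\pi^2k^2}{\pi^2k^2+E^2}\,\alpha(dE),\qquad \|f\|_\infty=f(0)=\lim_kh_k(f).
\end{align}
The set $\cL$ is closed under sums and products. It is also closed under uniform limits, since mass escaping to $E=\infty$ would make the limit discontinuous at $0$.

\begin{proposition}[Exclusion principle]\label{prop:product}
For every $\Sigma\in\cX$,
\begin{align}\label{eq:product}
D[\Sigma]=\prod_l\big(1+p_l(\Sigma)\big),\qquad h_k(V[\Sigma])=\prod_{l\ne k}\big(1+p_l(\Sigma)\big).
\end{align}
Furthermore, $V$ maps $\cL$ into $\cL$.
\end{proposition}

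For an operator $O$ write $O(t)=e^{-t\cH}Oe^{t\cH}$ and $\la O\ra_n=\E\tr(e^{\cH}O)/Z_n$. Given chords $x_j=(u_j,u_j')$, $j\in[k]$, arrange the $2k$ operators $\gamma_j(u_j),\gamma_j(u_j')$ in decreasing order of time and apply $\la\cdot\ra_n$. Let $M_n(x_1,\ldots,x_k)$ be the result divided by its value at $a=0$, which is $\pm1$. It does not depend on how ties are broken, or on which $k$ distinct nodes are used.

Call a sequence of pairs $(n,a)$ \emph{$c$-admissible} if $n\to\infty$ and $a^2n^{q-1}/(2(q-1)!)\to c$. In a ratio such as $Z_n/Z_{n-1}$, both terms have the same $a$.

\begin{proposition}[Cavity limit]\label{prop:cavity}
For each $c>0$ there is a unique $G=G_c\in\cL$ with
\begin{align}\label{eq:SD}
h_k(G)=\frac{1}{1+p_k(cG^{q-1})}\quad\text{for all }k.
\end{align}
The map $c\mapsto G_c\in\cX$ is real analytic. Put $D=D_c=D[cG^{q-1}]$ and $\bar d=c\int_0^1G^q$. Along every $c$-admissible sequence,
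\begin{align*}
\frac{Z_n}{Z_{n-1}}\to D,\qquad M_n(x_1,\ldots,x_k)\to\prod_{j=1}^kG(|x_j|),\qquad \frac{\log Z_n}{n}\to\phi\triangleq\log D-\frac{q-1}{q}\bar d.
\end{align*}
Moreover $c\dot\phi=\bar d/q$.
\end{proposition}
Equation~\eqref{eq:SD} is the Schwinger-Dyson equation, normalized so that $G(0)=1$. Its unique solvability for $q\ge4$ is~\cite[Lemma~2.4]{He}. By~\eqref{eq:product} it is equivalent to $V[cG^{q-1}]=DG$, which says that $H=\rho G$ solves~\eqref{eq:CCG} at $z=\rho/D$. Since $\log D=\phi+(q-1)c\dot\phi$, the quantity in~\eqref{eq:kappa} is
\begin{align}\label{eq:kappa2}
\kappa=(q-1)c\dot D/D.
\end{align}

\begin{proposition}[Signs]\label{prop:sign}
For every even $q\ge2$ there is an even multi hypergraph $\Gamma$ with $W(\Gamma)<0$. For every even $q\ge4$ there is a simple hypergraph $F$ with $b_F<0$.
\end{proposition}
Thus $P_n$ is not a probability measure when $n$ is large. We now state the main results. Let $\cN_r$ consist of the hyperedges containing a node at distance less than $r$ from node $1$, rooted at node $1$.

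\begin{theorem}[Local limit]\label{thm:local}
Let $r\ge1$ and let $T$ be a rooted hypertree of height at most $r$. Suppose it has $v$ nodes, of which $v^\circ$ have depth less than $r$. For a node $j$ of depth $r$ let $e_j$ be the hyperedge containing it. Then
\begin{align*}
\lim_nP_n(\cN_r\text{ is isomorphic to the double of }T)=\frac{\rho^{v-1}}{|\Aut T|\,D^{v^\circ}}\,\E\Big[B_T(X)\prod_{j\text{ of depth }r}G(|X(e_j)|)\Big].
\end{align*}
For each $d$, the $P_n$-weight of the event that node $1$ lies in exactly $d$ distinct hyperedges tends to $\mathbb{P}(\sum_k\xi_k=d)$. Here the $\xi_k$ are independent Bernoulli variables with means $1-h_k(G)$, and these means sum to $\bar d$.
\end{theorem}

The \emph{radius} of the component of node $1$ is the largest distance from node $1$ within it.

\begin{theorem}[Percolation]\label{thm:main}
For every even $q\ge2$ and every $\beta>0$, the limits $\vartheta_r=\lim_nP_n(\text{\rm radius}>r)$ exist and satisfy $1\ge\vartheta_0\ge\vartheta_1\ge\cdots\ge0$. Let $\vartheta(\beta)=\lim_r\vartheta_r$. The equation $\kappa(\beta)=1$ has a unique root $\beta_c\in(0,\infty)$, and the following hold.
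\begin{enumerate}
\item[(a)] If $\beta\le\beta_c$ then $\vartheta(\beta)=0$. If $\beta<\beta_c$ then $\vartheta_r$ decays exponentially in $r$.
\item[(b)] If $\beta>\beta_c$, there is a unique $\hat\beta\in(0,\beta_c)$ at which $\rho/D$ takes the same value as at $\beta$, and
\begin{align*}
\vartheta(\beta)=1-(\hat\beta/\beta)^{2/(q-1)}>0.
\end{align*}
\item[(c)] As $\beta\downarrow\beta_c$, $\ \vartheta(\beta)=\frac4{q-1}(\beta/\beta_c-1)+O((\beta-\beta_c)^2)$.
\end{enumerate}
\end{theorem}

Finally we turn to the tree formula. For a hypertree $T$ with root $o$, let $b_{T,o}(x)=\E[B_T(X)\prod_{e\ni o}K(x,X(e))]$. Define
\begin{align*}
H_r(z,x)=\sum_{v\ge1}\frac{z^v}{v!}\sum_{(T,o)}b_{T,o}(x),
\end{align*}
where the inner sum is over rooted hypertrees on $[v]$ of height at most $r$. Without the height restriction, and for small $z$, this is the CCG. The decomposition at the root in~\cite[Section~4]{GPSZ} gives
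\begin{align}\label{eq:iteration}
H_0=z,\qquad H_{r+1}=z\,V[H_r^{q-1}/(q-1)!].
\end{align}
The same recursion with $K$ replaced by $1$ shows that each $H_r$ converges absolutely for all $z$.

\begin{theorem}[Range of the tree formula]\label{thm:tree}
Let $z_c$ be the value of $\rho/D$ at $\beta_c$.
\begin{enumerate}
\item[(a)] For $0<z<z_c$, equation~\eqref{eq:CCG} has exactly two solutions $H^-,H^+$ in $\cL$, labeled so that $H^-(z,0)<H^+(z,0)$. They merge at $z_c$. For $z>z_c$ there is no solution in $\cL$.
\item[(b)] If $0<z\le z_c$ then $H_r\to H^-$ in $\cX$. If $z>z_c$ then $H_r(z,0)\to\infty$. The function $H^-$ is the analytic continuation of the CCG along $(0,z_c)$, and $H^-(z,0)$ has a square root singularity at $z_c$.
\item[(c)] For $0<t\le z_c/\rho$ define, as in~\cite{GPSZ},
\begin{align*}
\cF^\pm(t)=\frac1\rho\Big(H^\pm(\rho t,0)-\frac{q-1}{q!}\int_0^1H^\pm(\rho t,\ell)^q\,d\ell\Big).
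\end{align*}
Consider the saddle point equation $t\,d\cF/dt=1$, with a one-sided derivative at the endpoint. It has a solution for $\cF^-$ if and only if $\beta\le\beta_c$, and for $\cF^+$ if and only if $\beta\ge\beta_c$. In either case the only solution is $t^*=1/D$, and
\begin{align*}
\cF^\pm(t^*)-1-\log t^*=\phi(\beta).
\end{align*}
\end{enumerate}
\end{theorem}

\section{Proof of the main results}\label{sec:proof}

\subsection{Removing nodes. The local limit}
For Hermitian $\cH$, unitaries $u_j$, and complex $z_j$ with $\Re z_j\ge0$ and $\sum_j z_j=1$, H\"older's inequality gives
\begin{align}\label{eq:Holder}
|\tr(e^{z_0\cH}u_1e^{z_1\cH}\cdots u_me^{z_m\cH})|\le\tr e^{\cH}.
\end{align}
In particular $|M_n|\le1$. Also $\tr e^{\cH}$ is convex in each coupling, so $Z_{n-1}\le Z_n$.

Fix $Q\subset[n]$ and an even multi hypergraph $F$ all of whose hyperedges meet $Q$. List its hyperedges with multiplicity as $I_1,\ldots,I_m$. Let $\mathcal{A}(Q,F)$ be the event that the hyperedges meeting $Q$ are exactly those of $F$, with the same multiplicities. Duhamel's expansion in the couplings that meet $Q$ gives
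\begin{align}\label{eq:Dyson}
P_n(\mathcal{A}(Q,F))=\frac{Z_{n-|Q|}}{Z_n}\prod_I\frac{a^{m_I}}{m_I!}\int_{[0,1]^m}\Big\la\prod_{l=1}^m\gamma_{I_l}(t_l)\Big\ra_{n-|Q|}dt.
\end{align}
The product is arranged in decreasing order of time. The state and the evolution are those of the system with these couplings deleted. By~\eqref{eq:Holder} the integrand has modulus at most one.

Suppose that $F$ is a doubled simple hypergraph, and that each of its nodes $j\notin Q$ lies in a single hyperedge $e_j$. The operators $\gamma_i$, $i\in Q$, do not evolve and anticommute with the evolved operators of all other nodes. Cancelling them in pairs produces the same sign as at $a=0$, where the integrand is $B_F(X)$. Therefore
\begin{align}\label{eq:Dyson2}
P_n(\mathcal{A}(Q,F))=\frac{Z_{n-|Q|}}{Z_n}\Big(\frac{a^2}{2}\Big)^{|E(F)|}\E\Big[B_F(X)\,M_{n-|Q|}\big((X(e_j))_{j\notin Q}\big)\Big].
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
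There are $(1+o(1))n^{v-1}/|\Aut T|$ copies $F$ of the double of $T$ rooted at node $1$. For each, the event $\{\cN_r=F\}$ is $\mathcal{A}(Q,F)$, where $Q$ is the set of nodes of depth less than $r$. We have $n^{v-1}(a^2/2)^{|E(T)|}=\rho^{v-1}$. The first claim now follows from~\eqref{eq:Dyson2}, Proposition~\ref{prop:cavity} and bounded convergence.

For the second claim take $Q=\{1\}$. By~\eqref{eq:Dyson}, the configurations with $d$ distinct hyperedges other than the doubled star contribute $O(1/n)$. The star has $d!((q-1)!)^d$ rooted automorphisms. So its limiting weight is the coefficient of $y^d$ in
\begin{align*}
\frac{D[ycG^{q-1}]}{D}=\prod_k\frac{1+yp_k}{1+p_k},\qquad p_k=p_k(cG^{q-1})>0.
\end{align*}
Finally $p_k/(1+p_k)=1-h_k(G)=p_kh_k(G)$, and these numbers sum to $\la cG^{q-1},G\ra=\bar d$.
\end{proof}

\subsection{A cone preserved by the cavity map}
Let $\cC$ be the closed convex cone of symmetric $f\in L^2[0,1]$ such that
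\begin{align}\label{eq:cone}
h_k(f)\ge0,\qquad h_k(f)\text{ is nondecreasing in }k,\qquad h_k(f)/k^2\text{ is nonincreasing in }k.
\end{align}
It contains the constant $1$. A nonzero element of $\cC$ has $h_k>0$ for all $k$.

\begin{lemma}\label{lem:mult}
If $f\in\cL$ and $g\in\cC$ then $fg\in\cC$. In particular $\cL\subset\cC$. The span of $\cC$ is dense among the symmetric functions in $L^2$.
\end{lemma}
\begin{proof}
Let $s(\ell)=1-2\ell$. Let $\cC'$ be the cone of antisymmetric functions satisfying~\eqref{eq:cone} along the positive even integers. We claim that multiplication by $s$ maps $\cC$ into $\cC'$ and $\cC'$ into $\cC$.

Let $g$ belong to one of the two cones, and let $j\ge1$ have the parity of the other. For odd $m$ we have $\int_0^1s\cos(\pi m\ell)\,d\ell=4/(\pi m)^2$. Expanding $g$ in its sine series, and setting $h_0(g)=0$, we obtain
\begin{align}\label{eq:kernel}
h_j(sg)=\sum_{k\in\Z,\ k-j\text{ odd}}\frac{8j^2}{\pi^2(k^2-j^2)^2}\,h_{|k|}(g).
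\end{align}
Over the same range of $k$ we have $\sum(k\pm j)^{-2}=\pi^2/4$, and $\sum(k^2-j^2)^{-1}=0$ by telescoping. Expanding the squares of $(k-j)^{-1}\mp(k+j)^{-1}$ therefore shows that both
\begin{align*}
\frac{8j^2}{\pi^2(k^2-j^2)^2}\qquad\text{and}\qquad\frac{8k^2}{\pi^2(k^2-j^2)^2}
\end{align*}
are probability distributions in $k$. Let $\eta_j$ and $\eta_j'$ have the law of $|k|$ under the first and the second, respectively. Then~\eqref{eq:kernel} says that
\begin{align*}
h_j(sg)=\E\,h_{\eta_j}(g),\qquad \frac{h_j(sg)}{j^2}=\E\,\frac{h_{\eta'_j}(g)}{(\eta_j')^2}.
\end{align*}
When $j$ is replaced by $j+2$, both distributions weakly lose mass at each $|k|\le j-1$ and gain mass at each $|k|\ge j+3$. Only the value $|k|=j+1$ lies in between, so the change in the law of $|k|$ switches sign once. Hence $\eta_j$ and $\eta_j'$ increase stochastically with $j$. This proves the claim.

It follows that $s^2\cC\subset\cC$. By~\eqref{eq:Lehmann}, every $f\in\cL$ is a uniformly convergent power series in $s^2$ with nonnegative coefficients. So $f\cC\subset\cC$. Density holds because $\cC$ contains every power of $s^2$.
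\end{proof}

\begin{lemma}\label{lem:vertex}
Let $\Sigma,g\in\cC$ and $v_k(y)=\prod_{l\ne k}(1+p_l(\Sigma+yg))$. For each $d\ge0$, the coefficients of $y^d$ in $v_k(y)$ form a sequence with the three properties in~\eqref{eq:cone}.
\end{lemma}
\begin{proof}
Write $p_l=p_l(\Sigma+yg)$, $k'=k+2$ and $\Pi=\prod_{l\ne k,k'}(1+p_l)$. The $p_l$ are summable by the Cauchy-Schwarz inequality. We have
\begin{align*}
v_{k'}-v_k=(p_k-p_{k'})\,\Pi,\qquad
\frac{v_k}{k^2}-\frac{v_{k'}}{k'^2}=\frac{(k'^2-k^2)+(k'^2p_{k'}-k^2p_k)}{k^2k'^2}\,\Pi.
\end{align*}
By~\eqref{eq:cone}, each of $p_l$, $p_k-p_{k'}$ and $k'^2p_{k'}-k^2p_k$ is an affine function of $y$ with nonnegative coefficients.
\end{proof}
Note that the two monotonicity conditions in~\eqref{eq:cone} trade places in this proof. This is why both are needed.

\begin{lemma}\label{lem:cos}
A continuous $f\in\cC$ has nonnegative Fourier coefficients on $\mathbb{R}/\Z$. Consequently $f(0)\ge0$, and any finite product of such functions has a nonnegative integral.
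\end{lemma}
\begin{proof}
For even $j\ge0$, Parseval's identity gives
\begin{align*}
\int_0^1f\cos(\pi j\ell)\,d\ell=\frac8{\pi^2}\sum_k\frac{h_k(f)}{k^2-j^2}.
\end{align*}
This is nonnegative for $j=0$. For $j\ge2$ we have $\sum_k(k^2-j^2)^{-1}=0$, so we may replace $h_k$ by $h_k-h_{j+1}$. Every term is then nonnegative. The consequences follow by uniform approximation with Fej\'er means.
\end{proof}

Substitute $H=zU$ and $w=z^{q-1}/(q-1)!$. Equation~\eqref{eq:CCG} becomes $U=\cT_wU$, where
\begin{align*}
\cT_wU=V[wU^{q-1}].
\end{align*}
By~\eqref{eq:iteration}, $H_r=zU_r$ with $U_r=\cT_w^r1\in\cL$.

\begin{lemma}\label{lem:iteration}
Fix $w>0$. The sequence $U_r(0)$ is nondecreasing. If $\cT_w$ has a fixed point in $\cL$, then $U_r$ converges in $\cX$ to such a fixed point, and no other one has a smaller value at $0$. Otherwise $U_r(0)\to\infty$.
\end{lemma}
\begin{proof}
Write $f\preceq g$ if $g-f\in\cC$. If $f\preceq g$ and $f,g\in\cL$, then
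\begin{align*}
g^{q-1}-f^{q-1}=(g-f)\sum_{i=0}^{q-2}f^ig^{q-2-i}\in\cC
\end{align*}
by Lemma~\ref{lem:mult}. Lemma~\ref{lem:vertex} and~\eqref{eq:product} then give $\cT_wf\preceq\cT_wg$.

Since $0\preceq1=\cT_w0$, induction gives $U_r\preceq U_{r+1}$. In the same way, $U_r\preceq U$ for every fixed point $U\in\cL$. By~\eqref{eq:Lehmann2} these inequalities pass to the values at $0$.

Suppose $U_r(0)=\|U_r\|_\infty$ is bounded. Then the $U_r$ are uniformly Lipschitz and each $h_k(U_r)$ converges. So $U_r$ converges in $\cX$, and the limit is a fixed point in $\cL$.
\end{proof}

\subsection{The curve of fixed points has a single fold}\label{sec:fold}
Let $U\in\cL$ be a fixed point of $\cT_w$. Then $U(0)\ge1$, and $U/U(0)$ solves~\eqref{eq:SD} with $c=wU(0)^{q-1}$. Conversely every $G_c$ yields a fixed point. Thus the fixed points of $\cT_w$ in $\cL$ are exactly the functions $U=D_cG_c$ for which
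\begin{align}\label{eq:w}
w=w(c)\triangleq c\,D_c^{1-q}.
\end{align}
This is the condition $z=\rho/D$. By~\eqref{eq:kappa2}, $c\dot w/w=1-\kappa$.

Fix $c$, and put $w=w(c)$, $U=DG$ and $\Sigma=wU^{q-1}=cG^{q-1}$. Define operators $A$ and $N$ on symmetric functions by
\begin{align}\label{eq:AN}
h_k(Ag)=\lambda_kh_k(G)^2h_k(g),\qquad Ng=(q-1)cG^{q-2}g.
\end{align}
Both are positive definite on $L^2$, and $N$ is invertible. The eigenvalues of $A$ are summable and its eigenfunctions are uniformly bounded, so $A$ is compact on $L^2$ and on $\cX$.

Differentiating~\eqref{eq:product} gives $V'[\Sigma]g=D(\la G,g\ra G-Ag)$, which is a symmetric operator. The derivative of $\cT_w$ at $U$ is therefore
\begin{align}\label{eq:L}
Lg=V'[\Sigma](Ng/D)=\la G,Ng\ra G-ANg.
\end{align}

The operator $L$ is compact, and $L\cC\subset\cC$ by Lemmas~\ref{lem:mult} and~\ref{lem:vertex}. We use the Krein-Rutman theorem~\cite{KR} in the following form. If a compact operator has positive spectral radius and preserves a closed, convex, pointed cone with dense span, then its spectral radius is an eigenvalue with an eigenvector in the cone.

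In addition, $L$ is self-adjoint for the inner product $\la\cdot,N\cdot\ra$, and its quadratic form is nonpositive on the hyperplane $\la G,Ng\ra=0$. So it has at most one positive eigenvalue, counted with multiplicity. Together these facts give
\begin{align}\label{eq:Perron}
Lg=g\quad\Longrightarrow\quad g\in\cC\ \text{ or }\ -g\in\cC.
\end{align}

\begin{lemma}\label{lem:fold}
The function $w(c)$ tends to $0$ as $c\to0$ and as $c\to\infty$. It has exactly one critical point $c_*$, and $\ddot w(c_*)<0$.
\end{lemma}
\begin{proof}
The first limit follows from $D\ge1$. For the second, let $\alpha$ be the probability measure representing $G$ in~\eqref{eq:Lehmann}. By~\eqref{eq:SD}, $1-h_k(G)\le c\lambda_k$. Multiplying by $\pi^2k^2$ and letting $k\to\infty$ gives $\int E^2d\alpha\le8c$. By Jensen's inequality, $G(\ell)\ge\int e^{-E\ell}d\alpha\ge e^{-\sqrt{8c}\,\ell}$. Hence
\begin{align*}
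\log D\ge\sum_k\frac{p_k(\Sigma)}{1+p_k(\Sigma)}=c\int_0^1G^q\ge c\int_0^1e^{-q\sqrt{8c}\,\ell}d\ell.
\end{align*}
The right side is of order $\sqrt c$, so $w(c)\to0$.

It remains to show that $\ddot w<0$ wherever $\dot w=0$. Indeed, every critical point is then a strict local maximum, and two of these would have a local minimum between them.

Suppose $\dot w=0$. Differentiating $U=\cT_wU$ gives $\dot U=L\dot U$. Also $\dot U(0)=\dot D>0$, because $\kappa=1$. By~\eqref{eq:Perron} and Lemma~\ref{lem:cos}, $\dot U$ is a nonzero element of $\cC$. So is $\dot\Sigma=N\dot U/D$. Differentiating once more,
\begin{align*}
\ddot U&=V'[\Sigma]\ddot\Sigma+V''[\Sigma](\dot\Sigma,\dot\Sigma),\\
\ddot\Sigma&=N\ddot U/D+(q-1)(q-2)wU^{q-3}\dot U^2+\ddot w\,U^{q-1}.
\end{align*}
Pair the first equation with $\dot\Sigma$, and use $V'[\Sigma]\dot\Sigma=\dot U$ together with the symmetry of $V'[\Sigma]$. The terms containing $\ddot U$ cancel, and we are left with
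\begin{align*}
-\ddot w\,\la U^{q-1},\dot U\ra=(q-1)(q-2)w\int_0^1U^{q-3}\dot U^3+\sum_{\substack{i,j,k\\ \text{distinct}}}p_i(\dot\Sigma)p_j(\dot\Sigma)p_k(\dot\Sigma)\prod_{l\ne i,j,k}(1+p_l(\Sigma)).
\end{align*}
The first term on the right vanishes for $q=2$, and is nonnegative for $q\ge4$ by Lemma~\ref{lem:cos}. The second term is positive. By Parseval's identity $\la U^{q-1},\dot U\ra>0$. Therefore $\ddot w<0$.
\end{proof}

\subsection{Proof completion}
Let $\beta_c$ correspond to $c_*$. By Lemma~\ref{lem:fold}, $\kappa<1$ below $\beta_c$ and $\kappa>1$ above it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $W$ is multiplicative over components,
\begin{align}\label{eq:radius}
P_n(\text{radius}\le r)=\sum_{v\ge1}\frac{Z_{n-v}}{Z_n}\sum_{\Gamma}W(\Gamma).
\end{align}
The inner sum is over the connected even multi hypergraphs with $v$ nodes which contain node $1$ and have radius at most $r$. The ratio is at most one and tends to $D^{-v}$.

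We first bound the terms uniformly in $n$. Let $\zeta=\cosh a-1=O(n^{1-q})$. Summing over multiplicities gives $\sum_\Gamma|W(\Gamma)|\le\sum_F\zeta^{|E(F)|}$, where $F$ runs over the underlying simple hypergraphs. Consider the Erd\H{o}s-R\'enyi hypergraph with hyperedge probability $\zeta/(1+\zeta)$. At most $vn^{q-1}$ potential hyperedges meet the nodes of $F$. So the component of node $1$ equals $F$ with probability at least $\zeta^{|E(F)|}(1+\zeta)^{-vn^{q-1}}$. Thus, for a constant $C$,
\begin{align*}
\sum_\Gamma|W(\Gamma)|\le e^{Cv}\,\mathbb{P}(\text{at least $v$ nodes are within distance $r$ of node $1$}).
\end{align*}
The number of such nodes is dominated by the total size of generations $0,\ldots,r$ of a branching process with offspring $(q-1)\mathrm{Bin}(n^{q-1},\zeta)$. Each exponential moment of this size is bounded uniformly in $n$. So the right side is at most $C_re^{-v}$, and we may take limits term by term in~\eqref{eq:radius}.

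A connected $F$ has $v-1\le(q-1)|E(F)|$, with equality only for hypertrees. Hence, for fixed $v$, everything except the doubled hypertrees contributes $O(1/n)$. The doubled hypertrees contribute $\frac{\rho^{v-1}}{(v-1)!}\sum_Tb_T+o(1)$, where the sum is over hypertrees on $[v]$ of height at most $r$ from node $1$. We conclude that
\begin{align}\label{eq:theta}
1-\vartheta_r=\frac{H_r(\rho/D,0)}{\rho}=\frac{U_r(0)}{D_c},\qquad U_r=\cT_{w(c)}^r1.
\end{align}
The function $D_cG_c$ is a fixed point of $\cT_{w(c)}$. So Lemma~\ref{lem:iteration} shows that $\vartheta_r$ is nonincreasing and lies in $[0,1]$.

Let $\hat c$ be the smallest solution of $w(\hat c)=w(c)$. By~\eqref{eq:w}, among fixed points with the same $w$, the smaller parameter gives the smaller value at $0$. Lemma~\ref{lem:iteration} therefore yields
\begin{align*}
\vartheta=1-D_{\hat c}/D_c=1-(\hat c/c)^{1/(q-1)}.
\end{align*}
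By Lemma~\ref{lem:fold}, $\hat c=c$ if $c\le c_*$, and $\hat c<c_*$ otherwise. This proves (b) and the first half of (a). Since the maximum of $w$ is nondegenerate, $\hat\beta=2\beta_c-\beta+O((\beta-\beta_c)^2)$, which gives (c).

For the exponential decay put $Y=G+(q-1)c\dot G$, so that $(q-1)c\dot\Sigma=NY$. Differentiating~\eqref{eq:SD} and~\eqref{eq:product} gives $\dot G=-A\dot\Sigma$ and $\dot D/D=\la G,\dot\Sigma\ra$. Hence
\begin{align}\label{eq:Y}
(1+AN)Y=G,\qquad\kappa=\la G,NY\ra.
\end{align}
The operator $1+AN$ is injective, since $\la Ng,g+ANg\ra>0$ for $g\ne0$. If $Lg=g\ne0$, then~\eqref{eq:L} gives $g=\la G,Ng\ra Y$, and hence $\kappa=1$.

The spectral radius of $L$ is continuous in $c$ and tends to $0$ as $c\to0$. By the Krein-Rutman theorem and the previous paragraph, it cannot equal one while $c<c_*$. So it is less than one there. The same holds on $\cX$, where $L$ is compact and each eigenvalue is also an $L^2$ eigenvalue. Thus $D_cG_c$ is an attracting fixed point, and the convergence $U_r\to D_cG_c$ is exponentially fast. Now apply~\eqref{eq:theta}.
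\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
By Lemma~\ref{lem:fold}, the function $z(c)=\rho(c)/D_c$ has two inverse branches $c^-(z)\le c_*\le c^+(z)$ on $(0,z_c]$. They are analytic in the interior and have square root singularities at $z_c$. By~\eqref{eq:w}, the solutions of~\eqref{eq:CCG} in $\cL$ are $H^\pm=\rho(c^\pm)G_{c^\pm}$. This gives (a). Part (b) follows from Lemma~\ref{lem:iteration}, since for small $z$ the full tree sum converges absolutely and equals $\lim_rH_r$.

For (c), consider along the curve of solutions the function
\begin{align*}
\Theta=H(0)-\frac{q-1}{q!}\int_0^1H^q=\rho(c)\Big(1-\frac{q-1}q\bar d\Big)=\rho(c)\,(1+\phi-\log D).
\end{align*}
From $c\dot\phi=\bar d/q$ and~\eqref{eq:kappa2} we get $c\dot\Theta=\rho(c)(1-\kappa)/(q-1)$. Also $c\dot z/z=(1-\kappa)/(q-1)$. So $z\,d\Theta/dz=\rho(c^\pm(z))$ on each branch, and by continuity at $z_c$ as well.

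Now fix $\beta$, with its values of $c$ and $\rho$. The saddle point equation becomes $c^\pm(\rho t)=c$. The range of $c^-$ is $(0,c_*]$ and the range of $c^+$ is $[c_*,\infty)$. When $c$ lies in the relevant range, the unique solution is $t^*=z(c)/\rho=1/D$. There $\cF^\pm(t^*)=1+\phi-\log D$, as required.
\end{proof}

\section{Loose ends. Proof of Propositions~\ref{prop:product}, \ref{prop:cavity} and~\ref{prop:sign}}\label{sec:loose}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
Let $t_1,\ldots,t_{2m}$ be distinct, and let the chord $x_i$ have endpoints $t_{2i-1},t_{2i}$. Then
\begin{align*}
\Pf\big[\sgn(t_j-t_i)\big]_{i,j\le2m}=\prod_{i<j}\sgn(t_j-t_i)=\prod_{i}\sgn(t_{2i}-t_{2i-1})\prod_{i<j}K(x_i,x_j).
\end{align*}
The first equality~\cite{dB} holds because both sides are antisymmetric and equal one for increasing $t_i$. The second holds because the four signs between two chords multiply to $K$.

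For $f\in\cX$ let $\tilde f$ be the integral operator on $[0,1]$ with kernel $\sgn(t'-t)f(|t'-t|)$. Write $V=V[\Sigma]$ and $D=D[\Sigma]$. Then~\eqref{eq:V} reads
\begin{align*}
\tilde V(t_1,t_2)=\sum_{d\ge0}\frac1{d!}\int\Pf\big[\sgn(t_j-t_i)\big]_{i,j\le2d+2}\prod_{i=1}^d\tilde\Sigma(t_{2i+1},t_{2i+2})\,dt_3\cdots dt_{2d+2}.
\end{align*}
Expand the Pfaffian along its first row. The entry $(1,2)$ contributes $D\,\tilde1(t_1,t_2)$. The other $2d$ entries contribute equally, and after summing over $d$ they give
\begin{align*}
-2\iint\sgn(t_3-t_1)\,\tilde\Sigma(t_3,t_4)\,\tilde V(t_2,t_4)\,dt_3\,dt_4.
\end{align*}
Hence $\tilde V=D\,\tilde1+2\,\tilde1\,\tilde\Sigma\,\tilde V$. For odd $k$, the function $e^{\mathrm{i}\pi kt}$ is an eigenfunction of $\tilde f$ with eigenvalue $2\mathrm{i}h_k(f)/(\pi k)$. Therefore $(1+p_k(\Sigma))h_k(V)=D$.

Apply this to $y\Sigma$ for small $y$. By~\eqref{eq:V} and Parseval's identity,
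\begin{align*}
\frac{d}{dy}D[y\Sigma]=\la\Sigma,V[y\Sigma]\ra=D[y\Sigma]\sum_k\frac{p_k(\Sigma)}{1+yp_k(\Sigma)}.
\end{align*}
Since $D[0]=1$, this proves~\eqref{eq:product} for $y\Sigma$. Both sides are entire in $y$, so it holds for $y=1$.

Now let $\Sigma\in\cL$ have a finitely supported measure $\alpha$. Then $h_k(V)=D\pi^2k^2/R(\pi^2k^2)$, where
\begin{align*}
R(\zeta)=\zeta+8\int\frac{\zeta}{\zeta+E^2}\,\alpha(dE).
\end{align*}
The rational function $R$ preserves the upper half plane, is positive on $(0,\infty)$, and is asymptotic to $\zeta$. So $1/R$ is a positive combination of functions $1/(\zeta+E^2)$ with $E\ge0$. By~\eqref{eq:Lehmann2}, $V\in\cL$. Such $\Sigma$ are dense in $\cL$, and the general case follows by continuity.
\end{proof}

The proof of Proposition~\ref{prop:cavity} rests on the following lemma.

\begin{lemma}\label{lem:mixture}
Every $c$-admissible sequence has a subsequence along which, for all $k$ and all chords,
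\begin{align*}
M_n(x_1,\ldots,x_k)\to\int\prod_{j=1}^kg(|x_j|)\,\mu(dg),
\end{align*}
where $\mu$ is a probability measure on $\{g\in\cL:g(0)=1\}$.
\end{lemma}
\begin{proof}
We consider correlators $\la u_1(t_1)\cdots u_m(t_m)\ra_n$ of nonrandom unitaries, at complex times in the tube $1\ge\Re t_1\ge\cdots\ge\Re t_m\ge0$. They are bounded by one. Let $R\ge1$ be the sum of the moduli of the corresponding exponents $z_j$ in~\eqref{eq:Holder}. We may assume $a\le1$.

\emph{Step 1. Derivative bounds.} For distinct $I_1,\ldots,I_r$ we claim that
\begin{align}\label{eq:insertion}
|\la\varepsilon_{I_1}\cdots\varepsilon_{I_r}u_1(t_1)\cdots u_m(t_m)\ra_n|\le(Ra)^r.
\end{align}
Indeed $\E[\varepsilon f(a\varepsilon)]=a\,\E f'(y)$, where $y$ is uniform on $[-a,a]$. By Duhamel's formula, a derivative in a coupling inserts one more unitary and costs a factor at most $R$ in~\eqref{eq:Holder}. By convexity, replacing $a\varepsilon$ with $y$ does not increase $\E\tr e^{\cH}$. This proves~\eqref{eq:insertion}.

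The $k$-th derivative of $\gamma_i(t)$ is
\begin{align*}
\sum_{I_1,\ldots,I_k}a^k\varepsilon_{I_1}\cdots\varepsilon_{I_k}\,[\cdots[\gamma_i,\gamma_{I_1}],\ldots,\gamma_{I_k}](t).
\end{align*}
Each nested commutator is zero or $2^k$ times a unitary. It is zero unless every $I_l$ meets $\{i\}\cup I_1\cup\cdots\cup I_{l-1}$.

Apply~\eqref{eq:insertion} to the sets which occur an odd number of times. A sequence with $r$ distinct sets then contributes at most $(2R)^ka^{2r}$ to a correlator. At each step there are at most $k$ ways to repeat a set and at most $qkn^{q-1}$ ways to choose a new one. Since $a^2n^{q-1}$ is bounded, the $k$-th derivative of a Majorana correlator in any one time is at most $(CRk)^k$.

By the Arzel\`a-Ascoli theorem, we may pass to a subsequence along which all Majorana correlators converge locally uniformly on their tubes. Denote the limits by $\la\cdot\ra_\infty$.

\emph{Step 2. Distinct nodes anticommute.} Take all times on the imaginary axis, let $i\ne j$, and consider
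\begin{align*}
f_n(\tau)=\la\cdots\{\gamma_i(t+\mathrm{i}\tau),\gamma_j(t)\}\cdots\ra_n,\qquad\tau\in\mathbb{R}.
\end{align*}
An odd monomial not containing $\gamma_j$ anticommutes with $\gamma_j$. So only sequences whose union contains $j$ contribute to $f_n^{(k)}(0)$. The first set containing $j$ can be chosen in at most $qkn^{q-2}$ ways, and therefore $f_n^{(k)}(0)=O(1/n)$ for each $k$.

By Step 1, $\lim f_n$ is real analytic and the derivatives converge too. Hence $\lim f_n=0$. Thus, for times on the imaginary axis, operators of distinct nodes anticommute inside $\la\cdot\ra_\infty$.

\emph{Step 3. De Finetti's theorem.} For real $\sigma_j,\tau_j$ put $O_j=\gamma_j(\mathrm{i}\sigma_j)\gamma_j(\mathrm{i}\tau_j)$. The function $f(\zeta)=\la O_1(\zeta)O_2\cdots O_k\ra_\infty$ is bounded and continuous on the strip $0\le\Re\zeta\le1$, and analytic inside. Cyclicity of the trace and Step 2 give
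\begin{align*}
f(1+\mathrm{i}\theta)=\la O_2\cdots O_kO_1(\mathrm{i}\theta)\ra_\infty=f(\mathrm{i}\theta).
\end{align*}
So $f$ extends to a bounded periodic entire function, and is constant. The same applies to each $O_j$. Hence $\la O_1\cdots O_k\ra_\infty=\chi_k(\sigma-\tau)$ for a continuous function $\chi_k$ on $\mathbb{R}^k$.

Put $u_\tau=\gamma_1(\mathrm{i}\tau_1)\cdots\gamma_k(\mathrm{i}\tau_k)$. By Step 2, $\chi_k(\sigma-\tau)=\la u_\sigma^*u_\tau\ra_\infty$, so $\chi_k$ is positive definite. The functions $\chi_k$ are permutation symmetric and consistent, and $\chi_k(0)=1$. By the theorems of Bochner and de Finetti, there is a random probability measure $\alpha$ on $\mathbb{R}$, with law $\mu$, such that
\begin{align*}
\chi_k(\tau)=\int\prod_jg(\mathrm{i}\tau_j)\,d\mu,\qquad g(t)=\int e^{-tE}\alpha(dE).
\end{align*}

\emph{Step 4. Analytic continuation.} By the spectral theorem, $\la\gamma_1(t)\gamma_1\ra_n=\int e^{-tE}d\alpha_n$ for a probability measure $\alpha_n$ with $\int e^{-E}d\alpha_n=1$. The $\alpha_n$ converge weakly to $\int\alpha\,d\mu$, so $\int g(1)\,d\mu\le1$ by Fatou's lemma. Consequently the identity
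\begin{align*}
\la\gamma_1(\zeta)\gamma_1O_2\cdots O_k\ra_\infty=\int g(\zeta)\prod_{j\ge2}g(\mathrm{i}\sigma_j-\mathrm{i}\tau_j)\,d\mu
\end{align*}
extends from the imaginary axis to the strip.

By cyclicity and Step 2, the left side takes the same value at $\zeta=1+\mathrm{i}\theta$ as at $\zeta=-\mathrm{i}\theta$. Products of the bounded variables $g(\mathrm{i}\tau)$ span a dense subspace of $L^2(\mu)$ and determine finite measures. So almost surely $g(1+\mathrm{i}\theta)=g(-\mathrm{i}\theta)$ for all $\theta$, that is, $g(1-\zeta)=g(\zeta)$. It follows that $|g|\le1$ on the strip, and that $g(\ell)=\int\cosh(E(\ell-1/2))e^{-E/2}d\alpha$ belongs to $\cL$.

Finally, fix any ordering of two operators at each of $k$ nodes, and let $t_j$ be the time of the left operator at node $j$ and $t_j'$ that of the right one. On the imaginary axis, Steps 2 and 3 show that the limiting correlator is $\pm\int\prod_jg(t_j-t_j')\,d\mu$, where the sign is its value at $a=0$. For ordered real times $t$, apply this identity to the times $\zeta t$, and continue from imaginary $\zeta$ to $\zeta=1$.
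\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cavity}]
\emph{Uniqueness.} Let $G,G'\in\cL$ solve~\eqref{eq:SD}, and put $p_k=p_k(cG^{q-1})$ and $p_k'=p_k(cG'^{q-1})$. Then
\begin{align*}
0\le c\,\la G^{q-1}-G'^{q-1},G-G'\ra=-\sum_k\frac{(p_k-p_k')^2}{(1+p_k)(1+p_k')},
\end{align*}
so $G=G'$.

\emph{Existence and convergence.} Given a $c$-admissible sequence, pass to a subsequence as in Lemma~\ref{lem:mixture}. Add a node $n+1$ carrying a chord $x_0$, and expand in its couplings as in~\eqref{eq:Dyson} and~\eqref{eq:Dyson2}. The terms of total multiplicity $2d$ are bounded in sum by $(\binom n{q-1}a^2/2)^d/d!$, and $\binom n{q-1}a^2/2\to c$. Up to $O(1/n)$, they come from $d$ doubled hyperedges which meet only at the new node and avoid the nodes carrying $x_1,\ldots,x_k$. Dominated convergence and~\eqref{eq:V} give
\begin{align}\label{eq:add}
\frac{Z_{n+1}}{Z_n}M_{n+1}(x_0,x_1,\ldots,x_k)\to\int V[cg^{q-1}](|x_0|)\prod_{j=1}^kg(|x_j|)\,d\mu.
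\end{align}
By symmetry we may instead place $x_0$ on an old node and a chord of length zero on the new node. This gives the same limit with $V[cg^{q-1}](|x_0|)$ replaced by $D[cg^{q-1}]g(|x_0|)$.

Since $x_1,\ldots,x_k$ are arbitrary, $V[cg^{q-1}]=D[cg^{q-1}]g$ for $\mu$-almost every $g$. So~\eqref{eq:SD} has a solution $G$, and $\mu=\delta_G$. Taking $k=0$ and $|x_0|=0$ in~\eqref{eq:add} gives $Z_{n+1}/Z_n\to D$. These limits do not depend on the subsequence, and shifting $n$ by one preserves admissibility. This proves the first two limits.

\emph{Analyticity.} For $c$ in a bounded set the functions $G_c$ are uniformly Lipschitz, so uniqueness implies that $c\mapsto G_c$ is continuous. By~\eqref{eq:product}, the derivative of $g\mapsto g-V[cg^{q-1}]/D[cg^{q-1}]$ at $G_c$ is $1+AN$, with $A,N$ as in~\eqref{eq:AN}. This operator is injective and $AN$ is compact, so it is invertible on $\cX$. The analytic implicit function theorem applies.

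\emph{The free energy.} From $\dot D/D=\la G,\frac{d}{dc}(cG^{q-1})\ra$ we get $\dot\phi=\frac1q\int_0^1G^q=\bar d/(qc)$. Hence
\begin{align*}
\frac{d}{dy}\big(y\,\phi(cy^{q-1})\big)=\log D_{cy^{q-1}}.
\end{align*}
For $m\le n$, equation~\eqref{eq:Dyson} gives $1\le Z_m/Z_{m-1}\le(\cosh a)^{n^{q-1}}=O(1)$. For $y\in(0,1]$ the sequence $(\lceil yn\rceil,a)$ is $cy^{q-1}$-admissible. Telescoping and bounded convergence yield $n^{-1}\log Z_n\to\int_0^1\log D_{cy^{q-1}}\,dy=\phi(c)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sign}]
First let $q=2$ and $n=7$. Choose $\varphi\in(0,\pi/2)$ with $\tan\varphi=1/\sqrt{10}$, and put
\begin{align*}
\chi=(\gamma_1+\gamma_2+\gamma_3)/\sqrt3,\qquad\xi=\cos\varphi\,\gamma_6+\sin\varphi\,\gamma_7.
\end{align*}
Let $\cH_0=A_1+A_2+A_3$, where $A_1=\mathrm{i}\chi\gamma_4$, $A_2=\mathrm{i}\gamma_4\gamma_5$ and $A_3=\mathrm{i}\gamma_5\xi$. Then $\cH_0^2=3+2A_1A_3$. So the top eigenvalue of $\cH_0$ is $\sqrt5$, and its eigenprojection $\Pi$ satisfies $A_1A_3\Pi=\Pi$.

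Both $\chi$ and $\xi$ anticommute with $A_1A_3$, so $\Pi\chi\Pi=\Pi\xi\Pi=0$. From $\{A_2,\cH_0\}=2$ and $\mathrm{i}\xi\chi=-A_2A_1A_3$ we get $\Pi\,\mathrm{i}\xi\chi\,\Pi=-\Pi/\sqrt5$.

Write $\gamma_6=\cos\varphi\,\xi+\sin\varphi\,\xi'$ and $\gamma_j=\chi/\sqrt3+\sqrt{2/3}\,\chi_j$ for $j=1,2,3$. The operators $\sigma_j=-\mathrm{i}\xi'\chi_j$ commute with $\Pi$. They satisfy $\sigma_j^2=1$, $\tr(\Pi\sigma_j)=0$, and $\{\sigma_j,\sigma_l\}=-1$ for $j\ne l$. By the choice of $\varphi$,
\begin{align*}
\Pi\,\mathrm{i}\gamma_6\gamma_j\,\Pi=-\frac{\cos\varphi}{\sqrt{15}}\,(1+\sigma_j)\Pi.
\end{align*}

Let $e_1,e_2$ be the elementary symmetric polynomials in $y_1,y_2,y_3$. Then
\begin{align*}
\frac{\tr\big(\Pi\,e^{\sum_jy_j(1+\sigma_j)}\big)}{\tr\Pi}=\exp(e_1)\cosh\sqrt{e_1^2-3e_2}.
\end{align*}
The part of degree six is $(32e_1^6-144e_1^4e_2+162e_1^2e_2^2-27e_2^3)/720$. Its coefficient of $y_1^2y_2^2y_3^2$ is
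\begin{align*}
\frac{32\cdot90-144\cdot36+162\cdot15-27\cdot6}{720}=-\frac1{20}.
\end{align*}

By Duhamel's expansion, as $\lambda\to\infty$ each Taylor coefficient in $y$ of
\begin{align*}
e^{-\sqrt5\lambda}\tr\exp\Big(\lambda\cH_0+\sum_jy_j\,\mathrm{i}\gamma_6\gamma_j\Big)
\end{align*}
tends to that of $\tr(\Pi\exp(\sum_jy_j\Pi\,\mathrm{i}\gamma_6\gamma_j\Pi))$. So the coefficient of $y_1^2y_2^2y_3^2$ is negative for large $\lambda$.

Expand this coefficient in the six couplings of $\cH_0$. Their edges $14,24,34,45,56,57$ form a tree, so a term has nonzero trace only if all its multiplicities are even. The coefficient is thus a combination of weights $W(\Gamma)$ with positive multipliers. One of these weights must be negative.

For $q\ge4$, replace each edge of multiplicity $2m$ in this $\Gamma$ by $m$ doubled hyperedges, each padded with $q-2$ nodes of its own. The commutation relations are unchanged, and hence so is the expected sign of a uniformly random ordering. This gives $b_F<0$.
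\end{proof}

\section{Comparison with the Erd\H{o}s-R\'enyi hypergraph}\label{sec:compare}
If all the signs were $+1$, the hypergraph would be Erd\H{o}s-R\'enyi with mean degree $c$, and it would percolate at $c=1/(q-1)$. Anticommutation delays the transition in two ways. It lowers the mean degree, since $\bar d=c\int G^q<c$. It also raises the mean degree needed to percolate. Indeed, by~\eqref{eq:Y},
\begin{align*}
(q-1)\bar d-\kappa=\la G,N(G-Y)\ra=\la NY,ANY\ra+\la ANY,NANY\ra>0.
\end{align*}
Thus $\bar d>1/(q-1)$ at the threshold, and $\beta_c^2>2^{q+1}/(q-1)$. For $q=4$ the threshold equation is $15\beta\phi'+9\beta^2\phi''=4$, and our bound gives $\beta_c>3.26$. The numerical tests in~\cite{GPSZ} cover $\beta\le3$, so they lie entirely in the subcritical phase.

For $q=2$ everything is explicit. Equation~\eqref{eq:SD} becomes $p_k(1+p_k)=\beta^2/(\pi k)^2$, and $\kappa=\sum_kp_k/(1+2p_k)$. So $\beta_c$ solves
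\begin{align*}
\sum_{k\text{ odd}}\Big(1-\frac{\pi k}{\sqrt{\pi^2k^2+4\beta^2}}\Big)=2.
\end{align*}
Numerically $\beta_c\approx6.35$, compared with $\sqrt8\approx2.83$ without the signs.

In this case the tree weights also have a probabilistic meaning. Color the edges of a tree $T$ independently, using color $k$ with probability $\lambda_k$. Take the multilinear part of~\eqref{eq:product} and induct on the height. This shows that $h_k(b_{T,o})$ is the probability that the coloring is proper and avoids $k$ at the root, and that $b_T$ is the probability that it is proper. In particular $b_T>0$ for every tree when $q=2$.

\section{Open problems}\label{sec:open}
The first question is whether $b_T>0$ for every hypertree when $q\ge4$. The negative example of Proposition~\ref{prop:sign} uses cycles. Lemma~\ref{lem:mult} multiplies an element of $\cC$ by a Lehmann function, which suffices for sums over all trees of bounded height. An individual tree requires products of several functions which need not be Lehmann. A positive answer would show that the tree series, summed by size, has radius of convergence exactly $z_c$. Theorem~\ref{thm:tree} shows only that the radius is at most $z_c$.

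Second, our notion of percolation is local. We expect that the $P_n$-weight of the event that two given nodes are connected tends to $\vartheta(\beta)^2$, as it would in the presence of a unique giant component. The usual sprinkling argument does not apply to a signed measure.

Finally, the free energy is analytic at $\beta_c$. It would be interesting to know whether some property of the Gibbs state, or the performance of an algorithm that samples clusters, changes there.

\end{document}
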